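# Rarity compensation and explaining away in sparse autoencoders from nonnegativity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders must separate features that overlap and learn features that seldom occur. Vafaii et al. (2026) prove one result about each difficulty. Their main theorem states that Fisher preconditioning, under matched second moments, makes every dictionary error decay at the same rate. Their companion proposition states that one linear projection cannot determine the posterior of an overlapping feature. Here, we give simpler proofs of both at full strength. For learning, one observation about nonnegative quadratic polynomials replaces the separate calculations of the gradient, the minimizer, and the Fisher matrix. For inference, one sum of nonnegative terms replaces differentiation, generic directions, and the treatment of parallel atoms. The second argument also proves more: for almost every overcomplete dictionary, exact inference permits no linear compression of the input.

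## 1 Introduction

A sparse autoencoder explains an input by a few atoms from a dictionary. *Inference* decides which atoms are present, and *learning* adjusts the atoms. Vafaii et al. (2026) treat both as natural-gradient flows in a model with Bernoulli latents and Gaussian noise. Their main theorem is *exact rarity compensation* (their Theorem 4.2), and it is accompanied by a limitation of single-layer encoders (their Proposition 4.1).

On the inference side, the original proof tracks the gradient of the posterior log-odds and must rule out cancellation between atoms. We instead count each atom's interference from its least possible value. Every contribution is then nonnegative, so nothing can cancel.

On the learning side, the original proof differentiates the free energy, solves for its minimizer, and substitutes back. It then obtains the Fisher matrix from a second calculation. We get both objects at once from the following fact: **a nonnegative quadratic polynomial that vanishes at the origin equals its quadratic part.**

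The paper proceeds as follows.

**(1)** We fix the model and review the closest earlier arguments (Section 2).

**(2)** We prove a stronger form of the single-layer limitation without derivatives (Section 3.1 and Appendix A.1).

**(3)** We prove the main theorem, and its extension to unequal moments, from one polynomial identity (Section 3.2 and Appendix A.2).

No result of Vafaii et al. is used in the proofs.

## 2 Background and Related Work

**Notation.** The dictionary $\Phi\in\mathbb R^{M\times K}$ has columns $\phi_1,\dots,\phi_K$ and overlaps $W_{kl}=\phi_k^\top\phi_l$. The logistic sigmoid is $\sigma$, and its inverse is $\operatorname{logit}$. Matrices carry the inner product $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. For symmetric $S$, the symbol $S\otimes I$ denotes the map $A\mapsto AS$, following the column-stacking convention. For $S\succ0$, we write $\kappa(S)=\lambda_{\max}(S)/\lambda_{\min}(S)$.

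**Sparse coding.** A binary code $z\in\{0,1\}^K$ generates the observation

$$
x=\Phi z+\epsilon,\qquad \epsilon\sim\mathcal N(0,I)\ \text{ independent of } z. \tag{1}
$$

**Free energy with frozen beliefs.** Each input $x_n$ in a minibatch has an inferred distribution $q_n(z)$ and a prior reference $p_n(z)$. Both stay fixed during learning. They define two laws for $(x,z)$, each starting from a uniformly random index $n$:

- Under the *data law* $Q$, set $x=x_n$ and draw $z\sim q_n$.
- Under the *model law* $P_\Phi$, draw $z\sim p_n$ and generate $x$ from (1).

The batch-averaged free energy and second moments are

$$
\mathcal F(\Phi)=\tfrac12\,\mathbb E_Q\|x-\Phi z\|^2+\text{const},
\qquad E=\mathbb E_Q[zz^\top],
\qquad E_p=\mathbb E_{P_\Phi}[zz^\top].
$$

Neither moment depends on $\Phi$. The activation frequency of feature $i$ is $\rho_i=Q(z_i=1)$.

**Natural gradients.** Let $G$ be the Fisher matrix of $P_\Phi$. It equals the batch average of the per-example Fisher matrices, because the score does not involve the prior. The natural gradient is $G^{-1}\nabla\mathcal F$ (Amari, 1998).

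We use two textbook facts (Amari and Nagaoka, 2000). First, KL divergence is nonnegative. Second, for a smooth family of positive densities that allows differentiation under the integral, as ours does,

$$
D_{\mathrm{KL}}(P_\Phi\,\|\,P_{\Phi+A})=\tfrac12\langle A,GA\rangle+o(\|A\|^2). \tag{2}
$$

**Earlier work on inference.** O'Neill et al. (2025) prove an amortization gap for linear–nonlinear encoders by a rank argument. Exact bit posteriors in (1) are classical in multiuser detection (Verdú, 1998). The closest proof is that of Vafaii et al., from which we keep one idea: a large input makes latent bits nearly deterministic, except those whose atoms are orthogonal to it.

**Earlier work on learning.** The mechanism behind rarity compensation is classical. In linear least squares, the Fisher matrix equals the Hessian, so the natural gradient is the Newton direction (Heskes, 2000; Kunstner et al., 2019; Martens, 2020). Legendre duality gives related results for KL objectives (Fujiwara and Amari, 1995; Datar and Ay, 2025), and Kunstner et al. (2021) express the EM surrogate through a KL divergence. Picozzi (2026) preconditions sparse autoencoder decoders by the second moment of the codes.

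The identity we use is the Pythagorean theorem of least squares. Our contribution on this side is to apply it to both laws, which makes the remaining calculations unnecessary.

## 3 Theoretical analyses

### 3.1 Inference: an exact encoder must see every overlapping atom

Evidence for one feature can explain away another feature that overlaps with it. An exact encoder therefore cannot discard the directions that carry this evidence.

**Proposition 3.1 (Projections needed for exact inference).** *In model (1), let the bits $z_k\sim\operatorname{Bernoulli}(\pi_k)$ be independent, with $0<\pi_k<1$. Fix $i$. Suppose a matrix $U$ and an arbitrary function $f$ satisfy*

$$
p(z_i=1\mid x)=f(Ux)\qquad\text{for all }x\in\mathbb R^M.
$$

*Then the row space of $U$ contains every atom $\phi_j$ with $W_{ij}\neq0$.*

*In particular, if some $\phi_j$ is neither orthogonal nor parallel to $\phi_i$, this posterior has no representation $f(w^\top x+b)$.*

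The last sentence is Proposition 4.1 of Vafaii et al.

The proof writes the log-odds as an affine function plus a bounded remainder (Appendix A.1). The remainder tends to zero along the ray through $\phi_i$, but stays above a positive constant on the hyperplane $\phi_j^\perp$. A direction invisible to the encoder therefore cannot lead from the ray to the hyperplane.

By comparison, the original proof differentiates partition functions, takes limits along two generically chosen directions, groups the atoms parallel to $\phi_j$, and takes further limits in a reduced model. Ours takes one limit along an explicit ray.

**Generic dictionaries.** For almost every $\Phi$, all overlaps are nonzero and $\operatorname{rank}\Phi=\min(K,M)$. Each feature then needs $\min(K,M)$ projections, however deep the network that follows them. This number also suffices, since

$$
p(z\mid x)\propto p(z)\exp\!\big(z^\top\Phi^\top x-\tfrac12\|\Phi z\|^2\big)
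$$

depends on $x$ only through $\Phi^\top x$. This sufficiency is standard for Gaussian mixtures (see Qiao and Li, 2015).

### 3.2 Learning: excess free energy is half the squared Fisher distance

Write $\Delta=\Phi-\Phi^*$ for the dictionary error, where $\Phi^*$ minimizes $\mathcal F$.

**Theorem 3.2 (Exact rarity compensation; Vafaii et al., 2026).** *In the frozen setting of Section 2, assume $E_p=E\succ0$ and let $\eta>0$. Then $G=E_p\otimes I$, and the two learning flows are*

$$
\begin{aligned}
\text{Euclidean:}\qquad &\dot\Phi=-\eta\,\nabla\mathcal F=-\eta\,\Delta E,\\
\text{natural:}\qquad &\dot\Phi=-\eta\,G^{-1}\nabla\mathcal F=-\eta\,\Delta.
\end{aligned}
$$

*In time $t\ge0$, the natural flow multiplies $\Delta$ by $e^{-\eta t}$. Under the Euclidean flow, the times needed for a given fractional error reduction in the slowest and fastest eigendirections have ratio*

$$
\kappa(E)\ \ge\ \rho_{\max}/\rho_{\min},\qquad\text{where }\rho_i=E_{ii}.
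$$

The proof shows that the objective and the metric are the same quadratic form (Appendix A.2):

$$
\boxed{\ \mathcal F(\Phi^*+A)-\mathcal F(\Phi^*)\;=\;\tfrac12\langle A,AE\rangle\;=\;D_{\mathrm{KL}}(P_\Phi\,\|\,P_{\Phi+A}).\ }
$$

The left side is nonnegative because $\Phi^*$ is a minimizer, and the right side because it is a KL divergence. Their linear terms therefore vanish and need never be computed. The proof uses no input–code cross-moment, no formula for $\Phi^*$, no score function, and no explicit matrix inverse. Compared with the Newton and duality arguments of Section 2, it needs neither a calculation of log-likelihood derivatives nor dual coordinates.

The same argument recovers the bound for unequal moments in the appendix of Vafaii et al.

**Corollary 3.3 (Unequal moments).** *Allow any fixed noise covariance $\Sigma\succ0$. If $E_p\succ0$ and $E\succeq\lambda E_p$ for some $\lambda>0$, the natural flow satisfies*

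$$
\|\Delta(t)E_p^{1/2}\|_F\le e^{-\eta\lambda t}\,\|\Delta(0)E_p^{1/2}\|_F,\qquad t\ge0.
$$

## 4 Conclusion and Discussion

Both proofs become short once the relevant quantity is measured from its minimum. In learning, this removes the linear terms. In inference, it prevents cancellation between atoms and gives the exact number of projections that a generic dictionary requires.

**Limitations.** The original learning proof was already elementary, so the saving is smaller there than for inference. The learning theorem retains the original assumption of frozen beliefs. The inference result concerns exact representation and gives no numerical bound on approximation error.

## References

- S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 10(2), 1998.
- S. Amari and H. Nagaoka. *Methods of Information Geometry*. AMS and Oxford University Press, 2000.
- A. Datar and N. Ay. Convergence properties of natural gradient descent for minimizing KL divergence. *TMLR*, 2025. arXiv:2504.19259.
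- A. Fujiwara and S. Amari. Gradient systems in view of information geometry. *Physica D*, 80:317–327, 1995.
- T. Heskes. On "natural" learning and pruning in multilayered perceptrons. *Neural Computation*, 12(4), 2000.
- F. Kunstner, L. Balles, and P. Hennig. Limitations of the empirical Fisher approximation for natural gradient descent. *NeurIPS*, 2019. arXiv:1905.12558.
- F. Kunstner, R. Kumar, and M. Schmidt. Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*, 2021. arXiv:2011.01170.
- J. Martens. New insights and perspectives on the natural gradient method. *JMLR*, 21, 2020. arXiv:1412.1193.
- C. O'Neill, A. Gumran, and D. Klindt. Compute optimal inference and provable amortisation gap in sparse autoencoders. *ICML*, 2025. arXiv:2411.13117.
- D. Picozzi. The information geometry of large language models is shared, learned, and controllable. arXiv:2609.11063, 2026.
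- M. Qiao and J. Li. Gaussian mixture models with component means constrained in pre-selected subspaces. arXiv:1508.06388, 2015.
- H. Vafaii, T. Rao, D. Chanin, T. Fel, J. L. Yates, B. Olshausen, D. Klindt, D. George, and M. Lázaro-Gredilla. Inference and learning in sparse autoencoders as natural gradient flow. arXiv:2610.07389, 2026.
- S. Verdú. *Multiuser Detection*. Cambridge University Press, 1998.

## Appendix A: Extended theoretical analyses

### A.1 Inference proofs

**Proof of Proposition 3.1.** Put $c_k=\operatorname{logit}\pi_k-\tfrac12W_{kk}$. By Bayes' rule, the log-odds of one bit given the input and all other bits are

$$
\operatorname{logit}p(z_k=1\mid x,z_{-k})=\phi_k^\top x+c_k-\sum_{l\ne k}W_{kl}z_l. \tag{3}
$$

This differs from $\phi_k^\top x$ by at most a constant $C$, independent of $k$, $x$, and $z$. Averaging over the remaining bits gives, for $k\ne i$,

$$
\sigma(\phi_k^\top x-C)\ \le\ p(z_k=1\mid x,z_i=0)\ \le\ \sigma(\phi_k^\top x+C). \tag{4}
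$$

*The remainder.* Let $s_k=1$ if $W_{ik}>0$, and $s_k=0$ otherwise. Define

$$
D(z)=\sum_{k\ne i}W_{ik}(s_k-z_k)=\sum_{k\ne i}|W_{ik}|\,|z_k-s_k|.
$$

By (3), switching $z_i$ from $0$ to $1$ multiplies the joint density by $e^{\phi_i^\top x+c+D(z)}$, where $c=c_i-\sum_{k\ne i}W_{ik}s_k$. Summing over the other bits gives

$$
\operatorname{logit}p(z_i=1\mid x)=\phi_i^\top x+c+B(x),
\qquad
B(x)=\log\mathbb E\big[e^{D(z)}\,\big|\,x,\,z_i=0\big]. \tag{5}
$$

The function $B$ is bounded because $D$ is. It has two further properties.

**(a)** *$B(t\phi_i)\to0$ as $t\to\infty$.* At $x=t\phi_i$, we have $\phi_k^\top x=tW_{ik}$. By (4), each bit $k\ne i$ with $W_{ik}\ne0$ equals $s_k$ with conditional probability tending to one. Hence $D=0$ with probability tending to one.

**(b)** *If $j\ne i$ and $x\perp\phi_j$, then $B(x)\ge|W_{ij}|\,\sigma(-C)$.* By (4), each value of $z_j$ has conditional probability at least $\sigma(-C)$. Jensen's inequality gives $B(x)\ge\mathbb E[D\mid x,z_i=0]$, and the $j$th term of $D$ alone supplies the bound.

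*Invisible directions.* Let $v\in\ker U$, so that the log-odds (5) are constant on every line in direction $v$. Since $B$ is bounded, $\phi_i^\top v=0$. Thus $B$ is also constant on these lines.

Suppose $\phi_j^\top v\ne0$ for some $j\ne i$. Every such line then meets $\phi_j^\perp$, so the bound in (b) holds for all $x$. By (a), $W_{ij}=0$.

Every atom with $W_{ij}\ne0$ therefore lies in $(\ker U)^\perp$, the row space of $U$. If $\phi_j$ is neither orthogonal nor parallel to $\phi_i$, this space contains the two independent vectors $\phi_i$ and $\phi_j$. So $U$ cannot be a single row $w^\top$. A bias can be absorbed into $f$, which proves the last claim. ∎

### A.2 Learning proofs

**Proof of Theorem 3.2.** For $(\mu,\Psi)$ equal to $(Q,\Phi^*)$ or $(P_\Phi,\Phi)$, set

$$
h(A)=\tfrac12\,\mathbb E_\mu\big[\|x-(\Psi+A)z\|^2-\|x-\Psi z\|^2\big].
$$

In the first case, $h(A)=\mathcal F(\Phi^*+A)-\mathcal F(\Phi^*)$. In the second, $h(A)=D_{\mathrm{KL}}(P_\Phi\|P_{\Phi+A})$, since the prior cancels in the density ratio.

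In both cases $h$ is a nonnegative quadratic polynomial with $h(0)=0$. The origin is a minimum, so $h$ has no linear term and equals its quadratic part $\tfrac12\mathbb E_\mu\|Az\|^2$. That is,

$$
\mathcal F(\Phi^*+A)-\mathcal F(\Phi^*)=\tfrac12\langle A,AE\rangle,
\qquad
D_{\mathrm{KL}}(P_\Phi\|P_{\Phi+A})=\tfrac12\langle A,AE_p\rangle. \tag{6}
$$

From (6) and (2) we read off $\nabla\mathcal F=\Delta E$ and $G=E_p\otimes I$. Since $E_p=E$, we have $\nabla\mathcal F=G\Delta$. This gives both flows, and the natural flow integrates to $\Delta(t)=e^{-\eta t}\Delta(0)$.

If $Ev=\lambda v$, the Euclidean flow gives $\Delta(t)v=e^{-\eta\lambda t}\Delta(0)v$. The time for a fixed fractional reduction is proportional to $1/\lambda$, so the extreme times have ratio $\kappa(E)$. Finally, $\rho_i=\mathbb E_Q[z_i^2]=E_{ii}$, and the diagonal entries of a symmetric matrix lie between its extreme eigenvalues. Hence $\kappa(E)\ge\rho_{\max}/\rho_{\min}$. ∎

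**The score definition of the Fisher matrix.** The appeal to (2) can be replaced by one line. The score in direction $A$ is $\epsilon^\top Az$, whose mean square under $P_\Phi$ is $\mathbb E\|Az\|^2=\langle A,AE_p\rangle$.

**Proof of Corollary 3.3.** Replace each squared norm $\|y\|^2$ in $h$ by $y^\top\Sigma^{-1}y$. The same argument gives $\nabla\mathcal F=\Sigma^{-1}\Delta E$ and $GA=\Sigma^{-1}AE_p$. The natural flow $G\dot\Delta=-\eta\nabla\mathcal F$ is therefore $\dot\Delta E_p=-\eta\Delta E$, and

$$
\frac{d}{dt}\langle\Delta,\Delta E_p\rangle
=-2\eta\,\langle\Delta,\Delta E\rangle
\le-2\eta\lambda\,\langle\Delta,\Delta E_p\rangle.
$$

Integrating and taking square roots gives the bound. ∎
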